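# The Spatial Range of Controllability Allocation Scores in Quantum Lattice Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The volumetric controllability allocation score (V-CAS) divides an input budget among local Hamiltonian perturbations so as to maximize the first-order reachable volume of selected observables. Since the score is unchanged when the observables are rescaled, arbitrarily weak responses can determine it, and the Lieb–Robinson bound alone does not say how far from the observables it can lie. We study this distance, in the transport metric, for single-site inputs and observables and bounded nearest-neighbor drifts on $\mathbb Z^D$, under a quantitative short-time feasibility condition. Averaged over horizons up to $T$, the distance is bounded independently of the system size. Its worst-case value is $\exp\Theta(\sqrt T)$ on chains and $\exp\Theta(T)$ for $D\ge2$, whereas it is $O(T)$ for the corresponding classical linear networks. The quantum rates are attained with at most five qubits per site and a specially designed entangled initial state. When the number of inputs per observable is bounded and a small fraction of horizons is excluded, the same rates give the worst-case number of digits of the sensitivities needed to find a nearly optimal allocation.

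## 1. Introduction

Controllability scores rank input channels by their weights in an optimal allocation of input intensity. They were introduced for linear networks in [1], extended to selected outputs in [2], and related to optimal experimental design in [3]. Yaegashi, Sato and Ohki [4] formulated the V-CAS for quantum dynamics and interpreted it as a measure of local dynamical influence. One reason they give for the log-determinant criterion is its invariance under changes of output coordinates.

This invariance raises a question: **does the score obey a light cone?** The Lieb–Robinson bound [5, 6] makes the response to a distant channel very small. The score, however, depends only on relative responses, so a distant channel can be selected if the nearby ones are weaker still in some output direction.

To our knowledge, this question has not been considered. Klickstein and Sorrentino [7] relate control energy to the distance between inputs and targets in classical lattices, without optimizing an allocation of intensities. The existing stability results for scores require relative Gramian errors [2] or have constants that depend on the reference system [8]. The error bound in [4] controls the Gramians but not the allocation.

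Answering the question requires a lower bound on many-body responses. We obtain one for the determinant of the Gramian, with no assumption on its smallest eigenvalue, and then construct Hamiltonians that saturate it. For bounded nearest-neighbor systems with single-site inputs and observables (Assumption 1) that satisfy a short-time feasibility condition (Assumption 2), our contributions are these.

- Outside a small fraction of the horizons up to $T$, every V-CAS lies within transport distance $e^{O(\sqrt T)}$ of the observables on chains, and $e^{O(T)}$ in higher dimensions, regardless of the system size (Theorem 1).
- Both rates are attained for suitable entangled initial states. The entire score can move a distance $R$ in time $O(\log^2R)$ on a chain and $O(\log R)$ in the plane (Theorem 2).
- For a bounded number of inputs per observable, and again outside a small fraction of horizons, the same rates govern the worst-case number of digits needed for a nearly optimal allocation (Theorem 3).

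The dependence on dimension comes from complex-time dynamics, which is entire on chains [9] but can be singular in the plane [10]; see also [11]. Vikram, Shou and Galitski [12] used analyticity in a strip to limit the decay of spectral form factors to a doubly exponential rate. We apply that idea to a determinant of arbitrarily large order. Our examples combine a kinetic constraint of East type [13] with Bouch's observation [10] that planar trees can be grown in almost factorially many ways.

Section 2 fixes the setting. Section 3 determines the range of the score, Section 4 treats numerical accuracy, and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** We write $|x-x'|$ for the $\ell^1$ distance on $\mathbb Z^D$ and $\Delta$ for the probability simplex in $\mathbb R^m$. The letters $C,c$ denote positive constants that depend only on $D$ and may change from line to line. For a qubit, $X,Y,Z$ are the Pauli matrices and $\sigma^+=|1\rangle\langle0|=(\sigma^-)^\dagger$. Throughout,
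$$
\alpha=\tfrac12\quad\text{if }D=1,\qquad \alpha=1\quad\text{if }D\ge2 .
$$

## 2. Preliminaries

### 2.1 Quantum Lattice Systems

Let $\Lambda\subset\mathbb Z^D$ be finite, with a finite-dimensional Hilbert space at each site. The initial state $\psi_0$ is an arbitrary unit vector.

**Assumption 1.** The drift is $H_0=\sum_eh_e$, where $e$ runs over nearest-neighbor bonds and $\|h_e\|\le1$. Each virtual Hamiltonian $H_j$, $j=1,\dots,m$, acts on a single site $a_j$. The observables $O_\ell$, $\ell=1,\dots,r$, act on distinct single sites $x_\ell$. All these operators are Hermitian, and $\|H_j\|,\|O_\ell\|\le1$.

On-site fields are included in the $h_e$, and the bound on $\|h_e\|$ fixes the unit of time. Put $\tau_z(A)=e^{izH_0}Ae^{-izH_0}$. For operators $A,A'$ supported on sets $S,S'$ and for real $t$, the Lieb–Robinson bound [5, 6] gives
$$
\|[\tau_t(A),A']\|\le C|S|\,\|A\|\,\|A'\|\,e^{C|t|-2\operatorname{dist}(S,S')}.\tag{1}
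$$

### 2.2 Output Gramian and Allocation Score

In the Heisenberg picture, the sensitivities and Gramian contributions of [4] are
$$
[y_j(T,t)]_\ell=i\langle\psi_0,[\tau_t(H_j),\tau_T(O_\ell)]\psi_0\rangle,\qquad
W_j(T)=\int_0^Ty_j(T,t)y_j(T,t)^\top dt .
$$
By (1),
$$
[W_j(T)]_{\ell\ell}\le e^{C(1+T)-4|a_j-x_\ell|}.\tag{2}
$$
For nonnegative $p\in\mathbb R^m$, let $W(p,T)=\sum_jp_jW_j(T)$ and define
$$
V(p,T)=\frac1r\log\det\bigl(rW(p,T)\bigr),\qquad V^*(T)=\max_{p\in\Delta}V(p,T).
$$
A horizon is *feasible* if $V^*(T)>-\infty$, and a V-CAS is then any maximizer $\widehat p$. We do not assume uniqueness. We omit $T$ when it is fixed.

### 2.3 Quantitative Feasibility

Since $W_j$ is analytic in $T$, a feasible horizon exists exactly when $\det W(p,T)$ has a nonzero Taylor coefficient at $T=0$ for some $p$. The next assumption quantifies this with a parameter $\kappa\ge1$.

**Assumption 2.** For some $p^0\in\Delta$,
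$$
\det\bigl(rW(p^0,T)\bigr)=\gamma T^k+O(T^{k+1})\qquad(T\to0),\tag{3}
$$
where $k\le\kappa r$ and $\gamma\ge e^{-\kappa r}$.

No uniformity is required of the remainder. The leading term is often explicit.

**Proposition 1.** *Let $m\ge r$ and $a_\ell=x_\ell$ for $\ell\le r$, and let $p^0$ be uniform on the first $r$ channels.*

*(i) Equation (3) holds with $k=r$ and $\gamma=\prod_\ell|\langle\psi_0,[H_\ell,O_\ell]\psi_0\rangle|^2$.*

*(ii) Suppose that $H_\ell=O_\ell$ for $\ell\le r$, and that $\psi_0,\psi_1,\dots,\psi_r$ are orthonormal common eigenvectors of the $O_\ell$ with*
$$
H_0\psi_0=E\psi_0+\sum_{e=1}^rg_e\psi_e,\qquad
\langle\psi_e,H_0\psi_{e'}\rangle=(E+\epsilon_e)\delta_{ee'}\quad(e,e'\ge1).
$$
*Let $B_{\ell e}$ be the eigenvalue of $O_\ell$ on $\psi_e$ minus its eigenvalue on $\psi_0$. Then (3) holds with $k=7r$ and $\gamma=30^{-r}(\det B)^4\prod_e|g_e|^4\epsilon_e^2$.*

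*Proof.* See Appendix A. ∎

Part (ii) covers the Ising and hard-core-boson chains of [4], whose initial responses vanish. For the Ising chain, the $\psi_e$ are single spin flips and $B=-2I$.

For the bosons, particle conservation and coordinate invariance let us use all but the last site density as outputs. The $\psi_e$ are the states reached from the charge-density wave by one hop, and $|\det B|=1$. The drift does not couple two such states, because each has one particle on the even sites and a hop changes that number.

In both cases $\kappa$ is independent of the chain length as long as the geometric mean of $|g_e^2\epsilon_e|$ is bounded below.

## 3. Range of the Allocation Score

### 3.1 Definition of the Range

The transport distance from an allocation to the uniform distribution on the observables is
$$
d(p)=\min\Bigl\{\sum_{j,\ell}\pi_{j\ell}|a_j-x_\ell|\ :\ \pi\ge0,\ \sum_\ell\pi_{j\ell}=p_j,\ \sum_j\pi_{j\ell}=\frac1r\Bigr\}.
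$$
The *range* $\rho(T)$ is the largest value of $d(\widehat p)$ over all V-CAS at horizon $T$. It is upper semicontinuous on the feasible horizons. Under Assumption 2 the infeasible horizons are isolated, and we set $\rho=\infty$ there.

### 3.2 Upper Bound

We first record a consequence of the optimality condition for D-optimal designs [14].

**Lemma 1.** *If $\widehat p$ is a V-CAS and $v\in\mathbb R^m$, then the vector $e^v\widehat p=(e^{v_j}\widehat p_j)_j$ satisfies*
$$
V(e^v\widehat p)\ge V^*+\sum_j\widehat p_jv_j .
$$

*Proof.* Write each $W_j$ as a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, $\det W(p)$ is a polynomial in $p$ with nonnegative coefficients. Hence $v\mapsto V(e^v\widehat p)$ is convex.

Its $j$th partial derivative at $0$ is $r^{-1}\widehat p_j\operatorname{tr}(W(\widehat p)^{-1}W_j)$. By optimality these traces are equal on the support of $\widehat p$, and their $\widehat p$-average is $r$. The gradient at $0$ is therefore $\widehat p$. ∎

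Exponential weights, as in the Combes–Thomas method [15], now show that a large range requires a small reachable volume.

**Proposition 2 (Transport inequality).** *Under Assumption 1, every feasible horizon satisfies*
$$
2\rho(T)\le C(1+T)-V^*(T).
$$

*Proof.* Let $\widehat p$ be a V-CAS. By Kantorovich duality, there is a $1$-Lipschitz function $\varphi$ with
$$
d(\widehat p)=\sum_j\widehat p_j\varphi(a_j)-\frac1r\sum_\ell\varphi(x_\ell).
$$
Put $v_j=2\varphi(a_j)$ and $S=\operatorname{diag}(e^{-\varphi(x_\ell)})$. Lemma 1 and the arithmetic–geometric mean inequality give
$$
\begin{aligned}
V^*+2d(\widehat p)&\le\frac1r\log\det\bigl(rSW(e^v\widehat p)S\bigr)
\le\log\operatorname{tr}\bigl(SW(e^v\widehat p)S\bigr)\\
&\le\log\max_j\sum_\ell e^{2|a_j-x_\ell|}[W_j]_{\ell\ell}.
\end{aligned}
$$
Since the $x_\ell$ are distinct, (2) bounds the last expression by $C(1+T)$. ∎

Analyticity in the horizon prevents the volume from being very small for long.

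**Theorem 1 (Size-independent range).** *Suppose that Assumptions 1 and 2 hold, and let $T\ge1$ and $s\ge1$. For all $t\in(0,T]$ outside a set of measure at most $Te^{-s}$,*
$$
V^*(t)\ge-s\kappa e^{CT^\alpha}\qquad\text{and}\qquad\rho(t)\le s\kappa e^{CT^\alpha}.
$$
*In particular, $T^{-1}\int_0^T\rho(t)\,dt\le2\kappa e^{CT^\alpha}$.*

*Proof.* See Appendix B.1. ∎

**Remark 1 (Macroscopic uniformity).** Consider a chain of $n$ sites with one channel and one observable per site, and let $d_k=\widehat p_1+\dots+\widehat p_k-k/n$. Then $d(\widehat p)=\sum_k|d_k|$, while $d_{k+1}\ge d_k-1/n$ and $d_0=d_n=0$. It follows that
$$
\max_k|d_k|\le\sqrt{2\rho/n}.
$$
For fixed $T$ and $\kappa$, and at most horizons, the score of every interval is thus its fraction of the sites, up to $O(n^{-1/2})$.

Multiplying the $H_j$ by factors in $[g,1]$ increases $\kappa$ by at most $2\log(1/g)$. Even if the channels in one half of a long chain are a hundred times weaker, that half still receives nearly half of the score.

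**Remark 2 (Linear light cones).** If the bond terms commute, the proof gives $\rho(t)\le Cs(\kappa+T)$ outside a set of the same measure. The same holds for classical networks $\dot x=Ax$ with nodewise inputs and outputs and a nearest-neighbor matrix $A$ with entries bounded by one. See the end of Appendix B.1.

### 3.3 Attainment of the Bound

To move the score far away, we make the response to the nearby channel decay extremely fast.

**Proposition 3 (Fast local relaxation).** *There is a continuous function $f$, depending only on $D$, with*
$$
0<f(t)\le C\exp\bigl(-\cosh(ct^\alpha)\bigr)\qquad(t\ge0)
$$
*and the following property. For every $T_1>0$ there are a finite nearest-neighbor system, with at most four qubits per site and bond terms of norm at most $6$, and a state $\psi$ such that*
$$
\tfrac12f(t)\le\langle\psi,\tau_t(X^{\mathrm p}X^{\mathrm b}_0)\psi\rangle\le2f(t)\qquad(0\le t\le T_1).
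$$
*Here $\mathrm p$ and $\mathrm b$ label two qubits at the origin, and $Z^{\mathrm p}$ commutes with the Hamiltonian.*

*Proof.* See Appendix B.2. ∎

**Theorem 2 (Worst-case range).** *There is a constant $\kappa_0=\kappa_0(D)$ with the following property. For every integer $R\ge2$ and every $T_1>0$, there is a system with at most five qubits per site that satisfies Assumptions 1 and 2 with $\kappa=\kappa_0$. It has one observable and two channels, at distances $0$ and $R$ from the observable, and*
$$
0<W_1(T)\le\tfrac12W_2(T)\qquad\text{whenever }(C\log R)^{1/\alpha}\le T\le T_1 .\tag{4}
$$
*At these horizons the unique V-CAS is $(0,1)$, so $\rho(T)=R$. Consequently, for each fixed $\kappa\ge\kappa_0$, as $T\to\infty$,*
$$
\sup\frac1T\int_0^T\rho(t)\,dt=
\begin{cases}\exp\Theta(\sqrt T),&D=1,\\ \exp\Theta(T),&D\ge2,\end{cases}
$$
*where the supremum is over all systems and initial states satisfying Assumptions 1 and 2.*

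*Proof.* To the system of Proposition 3, add an independent *signal chain* of qubits at the sites $0,\dots,R$ of the first coordinate axis. Its initial state is $|0\cdots0\rangle$ and its Hamiltonian is
$$
H^{\mathrm s}=\sum_{x=0}^{R-1}(\sigma_x^+\sigma_{x+1}^-+\sigma_x^-\sigma_{x+1}^+).
$$
With $H_2$ acting on the signal chain, choose
$$
O_1=\tfrac12\bigl(Y^{\mathrm p}X_0^{\mathrm b}+X_0^{\mathrm s}\bigr),\qquad
H_1=Z^{\mathrm p},\qquad
H_2=i^{R+1}\sigma_R^++(-i)^{R+1}\sigma_R^- .
$$

Since $H_1$ is conserved and $i[H_1,O_1]=X^{\mathrm p}X_0^{\mathrm b}$, the sensitivity $y_1(T,t)$ is the expectation in Proposition 3 at time $T$. Hence, for $0<T\le T_1$,
$$
0<W_1(T)\le4Tf(T)^2\le C\exp\bigl(-\cosh(cT^\alpha)\bigr).\tag{5}
$$
Moreover, (3) holds for $p^0=(1,0)$ with $k=1$ and $\gamma\ge f(0)^2/4$. This determines $\kappa_0$.

Let $e_x$ be the signal state with one excitation at $x$, and put $u=T-t$. Then
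$$
y_2(T,t)=\operatorname{Im}\bigl(i^{R+1}\langle e_0,e^{-iuH^{\mathrm s}}e_R\rangle\bigr)
=\sum_{l\ge0}\frac{(-1)^lN_l\,u^{R+2l}}{(R+2l)!},
$$
where $N_l$ counts the walks of length $R+2l$ from $R$ to $0$. We have $N_0=1$ and $N_l\le\binom{R+2l}{l}$. For $u\le1$, the terms with $l\ge1$ therefore have total modulus at most $(e^{1/(R+1)}-1)u^R/R!\le u^R/(2R!)$. Thus
$$
W_2(T)\ge\frac1{4(2R+1)(R!)^2}\ge e^{-3R^2}\qquad(T\ge1).\tag{6}
$$
Inequalities (5) and (6) give (4). The bond terms have norm at most $7$. Dividing the drift by $7$ replaces $W_j(T)$ by $7W_j(T/7)$, which changes only the constant in (4).

Finally, take $T_1=T$ and $R=\lceil e^{cT^\alpha}\rceil$ with $c$ small. For large $T$, we get $\rho=R$ on $[T/2,T]$. Theorem 1 supplies the matching upper bound. ∎

No appreciable signal travels outside the Lieb–Robinson cone in this example. Both responses are tiny, and the score selects the larger one.

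**Remark 3 (Exceptional horizons).** Replace the system of Proposition 3 by one qubit with drift $Z^{\mathrm p}/2$ and state $|+\rangle$, and take $O_1=(Y^{\mathrm p}+X_0^{\mathrm s})/2$. Before the drift is normalized, $y_1=\cos T$, so $\rho(\pi/2)=R$ for every $R$. The exceptional set in Theorem 1 therefore cannot be removed.

**Remark 4 (Product states).** A linear light cone fails even for states that are products over sites. Keep the observable and the probe state of Remark 3. Add a long XX chain through the origin, with each qubit maximally entangled with an idle qubit at the same site. Replace the probe drift by
$$
|0\rangle\langle0|^{\mathrm p}\otimes H_{XX}+|1\rangle\langle1|^{\mathrm p}\otimes X_0H_{XX}X_0 .
$$
Then $y_1$ is the infinite-temperature autocorrelation of $X_0$, which tends to a Gaussian $e^{-cT^2}$ as the chain grows [16]. By the first bound in (6), a range of order $T^2/\log T$ is attained throughout $[T/2,T]$.

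## 4. Accuracy Required to Compute an Allocation

Tensor-network methods such as that of [4] approximate the sensitivities with an absolute error. Suppose that, at the horizon $T$, we know functions $\widetilde y_j$ with
$$
\int_0^T\|y_j(T,t)-\widetilde y_j(t)\|_2^2\,dt\le\varepsilon^2\qquad(j=1,\dots,m),\tag{7}
$$
and let $\widetilde W(p)$ be the resulting Gramian. The next theorem allows the error to be far larger than the smallest eigenvalue of the true Gramian.

**Theorem 3 (Required accuracy).**

*(i) Suppose that Assumption 1 holds. Let $K\ge\max\{1+T,-V^*(T)\}$ and $0<\delta\le1/2$, and assume (7) with*
$$
\log\frac1\varepsilon\ge\frac{CK}{\delta}\log\frac{K(m+r)}{\delta r}.\tag{8}
$$
*Let $\widetilde p$ maximize $\log\det(r\widetilde W(p)+\varepsilon I)$ over $\Delta$. Then $p'=(1-\delta)\widetilde p+\delta\mathbf 1/m$ satisfies $V(p')\ge V^*-7\delta$.*

*(ii) For every large $T$ there are two systems with $m=2$ and $r=1$, satisfying Assumptions 1 and 2 with $\kappa=\kappa_0$, for which the following holds at every horizon in $[T/2,T]$. The same functions $\widetilde y_j$ satisfy (7) for both systems with $\log(1/\varepsilon)\ge e^{cT^\alpha}$, but every $p\in\Delta$ has $V(p)\le V^*-\log(3/2)$ for at least one of them.*

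*Proof.* See Appendix C. ∎

Under Assumption 2, Theorem 1 permits $K=s\kappa e^{CT^\alpha}$ outside a fraction $e^{-s}$ of the horizons up to $T$. For fixed $s,\kappa,\delta$ and bounded $m/r$, it therefore suffices to know $e^{O(T^\alpha)}$ digits, whatever the system size. By (ii), the exponent $\alpha$ cannot be lowered. The guarantee concerns the reachable volume achieved by $p'$, not its individual components.

## 5. Concluding Remarks

### 5.1 Summary

Under Assumptions 1 and 2, the V-CAS stays within a size-independent transport distance of the observables at most horizons. On large scales it therefore reflects where the observables were placed. The relevant length is not set by the Lieb–Robinson cone: its worst-case time average is $\exp\Theta(\sqrt T)$ on chains and $\exp\Theta(T)$ in higher dimensions.

### 5.2 Future Directions

First, the states that attain these rates are specially designed. For product states, our results leave a gap between $T^2/\log T$ and $e^{O(T^\alpha)}$.

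Second, the extremal examples have only two channels and one observable. We do not know whether the rates remain sharp when every site carries both.

## Appendix A. Proof of Proposition 1

Operators at different sites commute, so for $j\le r$ only the $j$th entry of $y_j(0,0)$ can be nonzero. Since $rW(p^0,T)=T\sum_{j\le r}y_j(0,0)y_j(0,0)^\top+O(T^2)$, part (i) follows.

For (ii), subtract scalars so that $E=0$ and $O_\ell\psi_0=0$. This does not change the sensitivities. With $\xi=H_0\psi_0$,
$$
\tau_t(O_j)\psi_0=-itO_j\xi+t^2\bigl(H_0O_j-\tfrac12O_jH_0\bigr)\xi+O(t^3).
$$
Let $L=B\operatorname{diag}(|g_e|^2\epsilon_e)B^\top$. The number $\langle O_\ell\xi,O_j\xi\rangle$ is real, and
$$
\langle O_\ell\xi,H_0O_j\xi\rangle=\langle O_\ell\xi,O_jH_0\xi\rangle=L_{j\ell}.
$$
For $0\le t\le T$, it follows that
$$
[y_j(T,t)]_\ell=2\operatorname{Im}\langle\tau_T(O_\ell)\psi_0,\tau_t(O_j)\psi_0\rangle=-tT(T-t)L_{j\ell}+O(T^4).
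$$
Integration gives $rW(p^0,T)=T^7L^2/30+O(T^8)$, and we take the determinant. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

#### B.1.1 Complex-time bound

We use the standard count of nested commutators [9–11]. Let $b_n$ be the supremum of $\|\operatorname{ad}_{H_0}^nA\|$ over single-site operators with $\|A\|\le1$, and let $G(\beta)=\sum_nb_n\beta^n/n!$.

A nested commutator with $l$ bond terms is supported on at most $l+1$ sites, so it meets at most $2D(l+1)$ bonds. Hence $b_n\le(4D)^nn!$, and
$$
G(\beta)\le2\qquad\text{for }\beta\le1/(8D).\tag{9}
$$
On a chain, a support consisting of $l$ bonds meets these $l$ bonds and at most two others. The number of terms of order $n$ with such a support is therefore at most $2^lS(n,l)$, where $S(n,l)$ is the Stirling number of the second kind. Each term has norm at most $2^n$. Since $\sum_nS(n,l)x^n/n!=(e^x-1)^l/l!$,
$$
G(\beta)\le\exp(2e^{2\beta})\qquad\text{for }D=1\text{ and all }\beta\ge0.\tag{10}
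$$

Let $|\operatorname{Im}z|\le\beta$ and $0\le\theta\le1$. In $y_j(z,\theta z)$, expand the two imaginary-time evolutions in power series. The terms of orders $n$ and $n'$ are supported within distance $n$ of $a_j$ and distance $n'$ of $x_\ell$. Applying (1) to the remaining real-time evolution gives
$$
|[y_j(z,\theta z)]_\ell|\le Ce^{C|\operatorname{Re}z|}\sum_{n,n'}\frac{b_nb_{n'}\beta^{n+n'}}{n!\,n'!}(2n+1)^De^{2n+2n'-2|a_j-x_\ell|}.
$$
With $C_0=3^De^2$, summation over $\ell$ yields
$$
\|y_j(z,\theta z)\|_1\le Ce^{C|\operatorname{Re}z|}G(C_0\beta)^2.\tag{11}
$$

Fix $\beta\in[\beta_0,T]$, where $\beta_0=1/(8DC_0)$, and let
$$
\mathcal Q=\{z:|\operatorname{Re}z|\le2T,\ |\operatorname{Im}z|\le\beta\}.
$$
The formula $W_j(z)=z\int_0^1y_j(z,\theta z)y_j(z,\theta z)^\top d\theta$ extends $W_j$ to an entire function. By the arithmetic–geometric mean inequality for singular values, $|\det(rW(p^0,z))|^{1/r}$ is at most the trace norm of $W(p^0,z)$. By (11), this is at most $e^{CT}G(C_0\beta)^4$ on $\mathcal Q$.

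The function $F(z)=z^{-k}\det(rW(p^0,z))$ is entire, and $|z|\ge\beta_0$ on $\partial\mathcal Q$. The maximum principle gives $|F|\le e^{rL}$ on $\mathcal Q$, where
$$
L=C(\kappa+T)+4\log G(C_0\beta).
$$
Thus $U=L-r^{-1}\log|F|$ is nonnegative on $\mathcal Q$. By Assumption 2, $U(0)\le L+\kappa\le2L$.

#### B.1.2 Propagation along the real axis

We use the following minimum-modulus theorem [17, Chapter I, Theorem 11]. Let $g$ be holomorphic on $|z|\le2eh$ with $g(0)=1$, and let $0<\eta\le1$. Then, for $|z|\le h$ outside discs whose radii sum to at most $4\eta h$,
$$
\log|g(z)|\ge-\Bigl(2+\log\frac{3e}{2\eta}\Bigr)\log\max_{|w|=2eh}|g(w)| .
$$

Take $h=\beta/6$ and $g(z)=F(x+z)/F(x)$, where $x\in[0,T]$ and $F(x)\ne0$. Since $\log\max|g|\le rU(x)$,
$$
U(t)\le\bigl(5+\log(1/\eta)\bigr)U(x)\tag{12}
$$
for all $t\in[x,x+h]$ outside a set of measure at most $8\eta h$.

For $\eta=e^{-3}$ this measure is less than $h/2$. Hence some $x'\in[x+h/2,x+h]$ has $U(x')\le8U(x)$. Starting from $x=0$, we obtain $J\le1+2T/h$ points of $[0,T]$ at which $U\le2\cdot8^JL$ and whose intervals $[x,x+h]$ cover $[0,T]$.

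Apply (12) at each of these points with $\eta=e^{-s}/48$. The excluded sets have total measure at most $8\eta hJ\le Te^{-s}/2$. Exclude also the interval $(0,Te^{-s}/2)$. At every remaining horizon,
$$
V^*(t)\ge V(p^0,t)=\frac kr\log t+L-U(t)\ge-\kappa(s+1)-2(9+s)\,8^{1+12T/\beta}L.\tag{13}
$$

For $D\ge2$, choose $\beta=\beta_0$ and use (9). For $D=1$, choose $\beta=\sqrt T$ and use (10). In both cases $T/\beta\le CT^\alpha$ and $L\le\kappa e^{CT^\alpha}$. This proves the bound on $V^*$. Proposition 2 gives the bound on $\rho$, and integrating the tail estimate over $s$ gives the bound on its mean. ∎

For Remark 2, commuting bond terms give $b_n\le(4D)^n$. For a classical network, the power series of $e^{zA}$ gives both (2) and $\|y_j(z,\theta z)\|_1\le e^{C|z|}$. In either case we may take $\beta=T$ and $L=C(\kappa+T)$ in (13).

### B.2 Proof of Proposition 3

For $\omega\ge0$, define
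$$
\Omega(\omega)=\omega\log(\omega+2)\quad(D=1),\qquad\Omega(\omega)=\omega\quad(D\ge2).
$$
We construct a system in which a local observable can oscillate at any frequency $\omega$ with amplitude $e^{-O(\Omega(\omega))}$, and then superpose these oscillations. For $D\ge2$ we work in a coordinate plane.

#### B.2.1 Lattice trees

For $D=1$, let $\Gamma=\mathbb N_0$, with parent $x'=x-1$ for $x\ne0$.

For $D\ge2$, let $\Gamma=\mathbb N_0^2$, and let $\nu$ be the $2$-adic valuation, with $\nu(0)=\infty$. The parent $x'$ of $x\ne0$ is obtained by subtracting one from the coordinate of smaller valuation, or from the first coordinate in case of a tie.

Enumerate $\Gamma$ so that parents precede their children and, in the plane, every square $[0,2^k)^2$ is an initial segment. Let $\Gamma_N$ consist of the first $N$ sites. Let $s_N(x)$ be the number of descendants of $x$ in $\Gamma_N$, including $x$, and put $\Pi_N=\prod_{x\in\Gamma_N}s_N(x)$.

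**Lemma 2.** $\Pi_N\le e^{C\Omega(N)}$.

*Proof.* On the chain, $\Pi_N=N!$.

In the plane, let $\lambda(x)$ be the larger of the valuations of the two coordinates. The parent keeps a coordinate of this valuation, so $\lambda(x')\ge\lambda(x)$. If $\lambda(x)=l<\infty$, each descendant of $x$ is therefore joined to $x$ by a lattice path on which no coordinate is divisible by $2^{l+1}$. Hence $s_N(x)\le4^{l+1}$.

For $N=4^k$ and $l<k$, at most $2^{1-l}N$ sites of $\Gamma_N$ have $\lambda\ge l$. Thus
$$
\log_4\Pi_N\le\sum_{x\in\Gamma_N}\min\{\lambda(x)+1,k\}\le\sum_{l=0}^{k-1}2^{1-l}N\le4N .
$$
The general case follows because $\Pi_N$ is nondecreasing in $N$. ∎

#### B.2.2 Eigenstates of high energy

Place a qubit at each site of $\Gamma_N$. Let $n_x=|1\rangle\langle1|_x$, and index basis vectors by the set $S$ of excited sites. Define
$$
A_N=\sum_{x\in\Gamma_N}(n_x+n_{x'}X_x),
$$
where $n_{x'}=1$ for the root. This matrix is symmetric and entrywise nonnegative, so its largest eigenvalue $E_N$ has a nonnegative unit eigenvector $\phi_N$.

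Each summand is entrywise nonnegative with norm at most $2$, and the diagonal entry at $S=\Gamma_N$ is $N$. With $E_0=0$ and $\phi_0(\emptyset)=1$, we therefore have
$$
N\le E_N\le2N,\qquad0\le E_{N+1}-E_N\le2.\tag{14}
$$

**Lemma 3.** *There is $C_1\ge1$ such that $\phi_N(\emptyset)\ge e^{-C_1\Omega(N)}$ for all $N$.*

*Proof.* Let $N\ge1$, $S\subset\Gamma_N$ and $l=N-|S|$. Every ordering of $\Gamma_N\setminus S$ in which ancestors precede descendants is a sequence of allowed flips from $S$ to $\Gamma_N$. By the hook-length formula for forests (see [10, Lemma 6.2]), the number of these orderings is $l!$ divided by the product of the descendant counts within $\Gamma_N\setminus S$. Therefore
$$
\langle\Gamma_N|(A_N/E_N)^l|S\rangle\ge\frac{l!}{E_N^l\,\Pi_N}\ge\frac{e^{-2N}}{\Pi_N}=:q .
$$
The matrix $(A_N/E_N)^l$ is symmetric and nonnegative, and it fixes $\phi_N$. Hence $\phi_N(\Gamma_N)\ge q\phi_N(S)$ and $\phi_N(S)\ge q\phi_N(\Gamma_N)$ for every $S$.

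Some entry of $\phi_N$ is at least $2^{-N/2}$, so $\phi_N(\emptyset)\ge q^22^{-N/2}$. Lemma 2 completes the proof. ∎

#### B.2.3 The target function

**Lemma 4.** *There is a function $f_*$ with $0<f_*(t)\le\exp(3-\cosh(ct^\alpha))$ for $t\ge0$ and*
$$
f_*(t)=\operatorname{Re}\int_0^\infty u(\omega)e^{-i\omega t}d\omega,\qquad|u(\omega)|\le Ce^{-2C_1\Omega(\omega)}.
$$

*Proof.* Consider the even entire functions
$$
g(z)=\exp\bigl(2-\cosh\sqrt z-\cos\sqrt z\bigr)\quad(D=1),\qquad g(z)=\exp(1-\cosh z)\quad(D\ge2).
$$
Both satisfy $0<g(t)\le\exp(3-\cosh t^\alpha)$ for $t\ge0$. We claim that $\widehat g(\omega)=\int_{\mathbb R}g(t)e^{i\omega t}dt$ obeys
$$
|\widehat g(\omega)|\le Ce^{-\Omega(\omega)/2}\qquad(\omega\ge0).\tag{15}
$$

For $D\ge2$, we have $|g(x+iy)|\le\exp(1-\frac12\cosh x)$ when $0\le y\le1$. Shifting the contour to $y=1$ proves (15).

For $D=1$, let $\beta\ge1$, $x\ge0$ and $0\le y\le\beta$. Write $\sqrt{x+iy}=a+ib$, so that $0\le b\le a$, $2ab=y$ and $a\ge\sqrt x$.

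- If $a\ge\beta$, then $b\le1/2$ and $|g(x+iy)|\le\exp(4-\frac12\cosh\sqrt x)$.
- If $a<\beta$, then $x<\beta^2$ and $|g(x+iy)|\le\exp(2+2e^\beta)$.

Negative $x$ is covered by symmetry. Shifting the contour to $y=\beta$ gives $|\widehat g(\omega)|\le C\exp(3e^\beta-\beta\omega)$. For $\omega\ge e$ we take $\beta=\log\omega$, and (15) follows.

Finally, set $f_*(t)=g(t/(4C_1))$ and $u=\widehat{f_*}/\pi$. Fourier inversion and the inequality $\Omega(4C_1\omega)\ge4C_1\Omega(\omega)$ give the result. ∎

#### B.2.4 Hamiltonian and initial state

Each site of $\Gamma$ carries a *tree* qubit, with operators $n_x$ and $X_x$, and a *switch* qubit, with projector $\chi_x=|1\rangle\langle1|$. Each site of the first coordinate half-axis also carries a *band* qubit $\mathrm b$. The origin carries the *probe* qubit $\mathrm p$. On a large finite box, let
$$
H=\sum_x\chi_x(n_x+n_{x'}X_x)+H^{\mathrm b},\qquad
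H^{\mathrm b}=2\sum_{x\ge0}(\sigma_x^+\sigma_{x+1}^-+\sigma_x^-\sigma_{x+1}^+).
$$
Here $H^{\mathrm b}$ acts on the band qubits, and for the root $n_{x'}$ now means $|1\rangle\langle1|^{\mathrm p}$. The bond terms have norm at most $6$, and $Z^{\mathrm p}$ and all $\chi_x$ are conserved.

Take finitely many weights $w_N\ge0$ with sum one, and unit vectors $\xi_N$ in the one-excitation space of the band. With the registers ordered as switch, probe, tree and band, define
$$
\psi=\sum_N\sqrt{\frac{w_N}2}\;|\Gamma_N\rangle\otimes\Bigl(|0\rangle\otimes|\emptyset\rangle\otimes|\emptyset\rangle+|1\rangle\otimes\phi_N\otimes\xi_N\Bigr),
$$
where the tree qubits outside $\Gamma_N$ are in the state $|0\rangle$.

The Hamiltonian annihilates the first branch and acts as $E_N+H^{\mathrm b}$ on the second. Different switch configurations are orthogonal. Writing $e_0$ for the band excitation at the origin, we obtain
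$$
\langle\psi,\tau_t(X^{\mathrm p}X_0^{\mathrm b})\psi\rangle
=\operatorname{Re}\sum_Nw_N\phi_N(\emptyset)\,e^{-iE_Nt}\langle e_0,e^{-itH^{\mathrm b}}\xi_N\rangle.\tag{16}
$$

We first consider the right-hand side with a half-infinite band and infinitely many $N$. The spectral representation of the hopping matrix identifies the one-excitation space with $L^2([-4,4],\mu(\omega)d\omega)$, where
$$
\mu(\omega)=\frac{\sqrt{16-\omega^2}}{8\pi}.
$$
In this representation $e_0=1$ and $H^{\mathrm b}$ is multiplication by $\omega$. Note that $\mu\ge1/8$ on $[0,2]$. Define
$$
\zeta_N(\omega)=\frac{u(E_N+\omega)}{\phi_N(\emptyset)\,\mu(\omega)}\,\mathbf 1_{[0,\,E_{N+1}-E_N)}(\omega).
$$
By (14) and Lemmas 3 and 4, $\|\zeta_N\|\le Ce^{-C_1\Omega(N)}$. Hence $\mathcal Z=\sum_N\|\zeta_N\|$ is finite and positive.

Choose $w_N=\|\zeta_N\|/\mathcal Z$ and $\xi_N=\zeta_N/\|\zeta_N\|$, omitting zero terms. The $N$th summand in (16) becomes
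$$
\mathcal Z^{-1}\int_{E_N}^{E_{N+1}}u(\omega)e^{-i\omega t}d\omega .
$$
These intervals partition $[0,\infty)$, so the right-hand side of (16) equals $f(t):=f_*(t)/\mathcal Z$.

It remains to return to a finite system. Keep finitely many $N$ and renormalize the weights. Approximate each $\xi_N$ by a unit vector supported on finitely many sites, and then cut the band far beyond these supports. Each step changes (16) by an arbitrarily small amount, uniformly on $[0,T_1]$. For the last step, this holds because the truncated hopping matrices are uniformly bounded and converge strongly. Making the total error at most $\frac12\min_{[0,T_1]}f$ proves the proposition. ∎

## Appendix C. Proof of Theorem 3

### C.1 Sufficiency

Let $\widehat p$ be a V-CAS, and define
$$
V_\varepsilon(p)=\frac1r\log\det(rW(p)+\varepsilon I),\qquad
b(p)=V_\varepsilon(p)-V(p)=\frac1r\log\det\bigl(I+\varepsilon(rW(p))^{-1}\bigr).
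$$
In each component of $p$, the function $V_\varepsilon$ is nondecreasing and $b$ is nonincreasing. The bias $b$ need not be small. We show that it is not much larger at $p'$ than at a nearly optimal vector.

**Regularized objective.** For $p\in\Delta$, write $rW(p)=\mathcal J\mathcal J^*$, where $\mathcal Ju=\sum_j\sqrt{rp_j}\int_0^Ty_ju_j\,dt$. Define $\widetilde{\mathcal J}$ in the same way. By (7), $\|\mathcal J-\widetilde{\mathcal J}\|_{\mathrm{HS}}^2\le r\varepsilon^2$. Mirsky's inequality [18] then gives $\sum_i(\sigma_i-\widetilde\sigma_i)^2\le r\varepsilon^2$ for the ordered singular values.

The function $\sigma\mapsto\log(\sigma^2+\varepsilon)$ is $\varepsilon^{-1/2}$-Lipschitz. The exact and approximate versions of $V_\varepsilon$ therefore differ by at most $\sqrt\varepsilon$ on $\Delta$. Since $p'\ge(1-\delta)\widetilde p$,
$$
V_\varepsilon(p')\ge V_\varepsilon(\widehat p)-2\sqrt\varepsilon-2\delta.\tag{17}
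$$

**Removal of large weights.** Proposition 2 gives $d(\widehat p)\le CK$. Put $R_j=\frac12((r\widehat p_j/2)^{1/D}-1)$. If $R_j\ge0$, at most $(2R_j+1)^D=r\widehat p_j/2$ observables lie within distance $R_j$ of $a_j$. Every transport plan must then move at least half of the mass $\widehat p_j$ farther than $R_j$. Hence $\sum_j\widehat p_jR_j\le2d(\widehat p)$, and so
$$
\sum_j\widehat p_j(r\widehat p_j)^{1/D}\le CK .
$$
Let $\bar p_j=\min\{\widehat p_j,Q/r\}$, where $Q=(CK/\delta)^D$ with $C$ large. Lemma 1 and the inequality $\log_+x\le Dx^{1/D}$ give
$$
V(\bar p)\ge V^*-\sum_j\widehat p_j\log_+\frac{r\widehat p_j}{Q}\ge V^*-\delta.\tag{18}
$$

**Comparison of the biases.** Let $\lambda_i$ be the eigenvalues of $rW(\bar p)$, and let $\theta$ be the fraction of them that are at most $\sqrt\varepsilon$. By (18), Jensen's inequality and (2),
$$
-K-\delta\le V(\bar p)\le\frac\theta2\log\varepsilon+\log\bigl(1+\operatorname{tr}W(\bar p)\bigr)\le\frac\theta2\log\varepsilon+CK .
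$$
Thus $\theta\le CK/\log(1/\varepsilon)$.

With $M=1+Qm/(\delta r)$, we have $p'\ge\bar p/M$. Therefore
$$
b(p')-b(\bar p)\le\frac1r\sum_i\log\frac{\lambda_i+M\varepsilon}{\lambda_i+\varepsilon}\le\theta\log M+M\sqrt\varepsilon .
$$
Since $\log M\le C\log(K(m+r)/(\delta r))$, condition (8) makes each of the last two terms at most $\delta$. In particular, $\sqrt\varepsilon\le\delta$. Combining this with (17), (18) and $V_\varepsilon(\widehat p)\ge V_\varepsilon(\bar p)$, we obtain
$$
V(p')=V_\varepsilon(p')-b(p')\ge V_\varepsilon(\bar p)-b(\bar p)-6\delta=V(\bar p)-6\delta\ge V^*-7\delta .\qquad∎
$$

### C.2 Necessity

Take the system of Theorem 2 with $T_1=T$ and $R=\lceil e^{cT^\alpha}\rceil$, so that (4) holds on $[T/2,T]$. For the second system, replace $H_2$ by zero.

By (2) and (4), all Gramian contributions of both systems are at most $e^{-2R}$ on this interval when $T$ is large. Hence $\widetilde y_j=0$ satisfies (7) with $\varepsilon=e^{-R}$.

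The ratio $e^{V(p)-V^*}$ is at most $1-p_1/2$ in the first system and equals $p_1$ in the second. One of these two numbers is at most $2/3$. ∎
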